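# Arithmetic Phase Transitions in Graph Fusion Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the row normalization in the graph fusion embedding of Shen, Priebe, Larson and Trinh really removes vertex degree. It does not, because an integer vector is determined by its direction up to a greatest common divisor. Under the stochastic block model, we compute the limiting Bayes error of the embedding. It vanishes unless two classes have block rows that are *rational* multiples of each other in every graph. We then determine when nearest-neighbor classification uses this information. With $n$ vertices, $K$ classes and $M$ graphs of degree order $d$, the error has an arithmetic limit for $n\gg d^{MK/2}$ and, for almost every model, a Gaussian limit for $n\ll d^{MK/2}$. Rational models have a third phase. As a consequence, adding one graph can move the limiting error from zero to almost chance level, and the synergistic effect can fail even for dense graphs with fixed block probabilities.

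## 1 Introduction

Graph embedding represents vertices as points in Euclidean space, so that standard classifiers can be applied to them. Since degrees vary widely in real networks, the embedded points are commonly scaled to unit length. This step is understood to keep a vertex's pattern of connections and discard its degree.

The graph fusion embedding [1] applies this step to several graphs on a common vertex set. It computes the encoder embedding [2] of each graph, normalizes the rows as in [3], and concatenates the results. Its central property is the *synergistic effect*: adding graphs does not increase the limiting nearest-neighbor error [1, Theorem 3]. The argument rests on the premise that classes with proportional block rows become indistinguishable after normalization. These classes are the substance of the claim. If the smaller collection of graphs has none, both errors being compared tend to zero.

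This manuscript asks how much of the degree survives normalization, and whether the classifier sees it. Existing work does not answer either question. The raw encoder embedding is asymptotically normal [2, 4], and it preserves the Bayes error under suitable models [5]. For spectral embeddings, normalizations have been compared through Gaussian limits, using Chernoff information [6] or the Bayes error after projection onto the sphere [7]. We show that this kind of calculation gives the wrong Bayes error for the fusion embedding, and can miss by almost $1/2$.

The mechanism comes from number theory. Binomial counts are coprime with limiting probability $6/\pi^2$ [8, 9], and ratios of counts have distributions resembling Thomae's function [10]. Our contribution is to derive the resulting classification errors and their phase transitions. We use the asymptotic risk of Cover and Hart [11], and the standard device of stretching a thin cone to study directions in a lattice, as in [12].

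We first find the limiting Bayes error for every diverging degree. We then find the limiting nearest-neighbor error on both sides of a threshold, with no logarithmic gap. This gives a necessary and sufficient condition for perfect classification, and counterexamples to the synergistic effect. All proofs are in the appendix.

## 2 Method

### 2.1 The Fusion Embedding

We study the method of [1] without modification. Vertices $1,\dots,n$ have known labels $Y_i\in\{1,\dots,K\}$, and class $l$ has size $n_l$. The testing vertex $0$ has unknown label $Y=Y_0$.

- **Input:** Graphs $\mathbf A_1,\dots,\mathbf A_M$ and the known labels.
- **Step 1:** Form the count vector $D_m(i)\in\mathbb Z^K$, whose $l$th entry is $\sum_{j\ge1:\,Y_j=l}\mathbf A_m(i,j)$.
- **Step 2:** Divide the $l$th entry by $n_l$ to obtain $\mathbf Z_m(i)$.
- **Step 3:** Set $\tilde{\mathbf Z}_m(i)=\mathbf Z_m(i)/\|\mathbf Z_m(i)\|$, leaving zero vectors unchanged.
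- **Output:** $\tilde{\mathbf Z}(i)=[\tilde{\mathbf Z}_1(i),\dots,\tilde{\mathbf Z}_M(i)]$.

### 2.2 Subsequent Classification

The testing vertex receives the plurality label of its $s$ nearest training vertices in Euclidean distance; [1] uses $s=5$. Ties in distances and votes are broken uniformly at random. We write $L_n=L_n(\mathbf A_1,\dots,\mathbf A_M)$ for the error probability.

We write $L_n^*$ for the Bayes error of predicting $Y$ from $\tilde{\mathbf Z}(0)$ when the model and class sizes are known. In the model below, $L_n\ge L_n^*$. Throughout, $K\ge2$, $M\ge1$ and $s\ge1$ are fixed.

## 3 Theory on Block Models

### 3.1 The Stochastic Block Model

The labels are i.i.d. with positive prior probabilities $\pi_1,\dots,\pi_K$, and $\Pi=\operatorname{diag}(\pi)$. As in [1], the graphs are directed. Given the labels, all entries of all graphs are independent, with
$$
\mathbf A_m(i,j)\sim\operatorname{Bernoulli}\Big(\rho_n\big[\mathbf B_m+d^{-1/2}\mathbf H_m\big](Y_i,Y_j)\Big),\qquad d=n\rho_n\to\infty .
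$$
Here $\rho_n\le1$ and $\rho_n\to\rho\in[0,1]$. The matrices $\mathbf B_m,\mathbf H_m$ are fixed, with $\mathbf B_m>0$ and $\rho\mathbf B_m<1$ entrywise. Omitting self-loops removes one trial from one binomial count and affects none of the arguments.

Constant $\rho_n$ and $\mathbf H_m=0$ give the dense setting of [1]. The term $\mathbf H_m$ lets us also treat rows that are only approximately proportional.

Write $b_{km}=\mathbf B_m(k,:)$ and $\tilde b_{km}=b_{km}/\|b_{km}\|$. Distinct classes $k,l$ are **twins** if $b_{lm}=c_mb_{km}$ for every $m$. This is the repeated-row condition of [1]. Twins are **commensurable** if every $c_m$ is rational.

### 3.2 Two Limit Experiments

Given $Y=k$, let $X_1,\dots,X_M$ be independent, with
$$
X_m\sim N\Big(\mathbf H_m(k,:),\ \operatorname{diag}_{j}\frac{\mathbf B_m(k,j)\,(1-\rho\mathbf B_m(k,j))}{\pi_j}\Big).
$$
Let $f_{km}$ be this density, and let $X_m^\perp$ be the component of $X_m$ orthogonal to $b_{km}$. The central limit theorem and the delta method lead to the *Gaussian experiment*
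$$
T_\perp=\big(\tilde b_{Ym},\ X_m^\perp/\|b_{Ym}\|\big)_{m\le M}.
$$

For $\sigma\ge2$, let $G_1,\dots,G_M$ be i.i.d. and independent of everything else, with the zeta law $\Pr(G_m=g)=g^{-\sigma}/\zeta(\sigma)$ for $g\in\mathbb N$. The *arithmetic experiment* is
$$
T_\sigma=\big(b_{Ym}/G_m,\ X_m/G_m\big)_{m\le M}.
$$

For either experiment, let $\eta(T)$ be the posterior law of $Y$. Let $R^*(T)=E[1-\max_l\eta_l(T)]$ be the Bayes risk. Let $R_s(T)$ be the error of the plurality of $s$ independent draws from $\eta(T)$.

The posteriors follow from a change of variables. At an observation generated by class $k$ with values $(x_m,g_m)$, we have $\eta_l\propto\pi_l\prod_m w_{lm}$. The weight $w_{lm}$ is zero unless $b_{lm}=c\,b_{km}$ for some $c$, in which case
$$
w_{lm}=c^{K-\sigma}\,1\{cg_m\in\mathbb N\}\,f_{lm}(cx_m)\qquad\text{for }T_\sigma, \tag{1}
$$
$$
w_{lm}=c^{K-1}\int_{\mathbb R}f_{lm}(cx_m+\tau\tilde b_{km})\,d\tau\qquad\text{for }T_\perp. \tag{2}
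$$
Hence the risks of $T_\perp$ vanish exactly when there are no twins. The risks of $T_\sigma$ vanish exactly when there are no commensurable twins.

### 3.3 Convergence of the Errors

The first theorem identifies the information in the embedding. It holds at every density.

**Theorem 1.** *For each $m$, with probability tending to $1/\zeta(K)$, the vector $D_m(0)$ is the shortest nonzero integer vector on its ray, and so can be read off from $\tilde{\mathbf Z}_m(0)$ and the class sizes. Moreover,*
$$
\lim_{n\to\infty}L_n^*=R^*(T_K).
$$
*In particular, $L_n^*\to0$ if and only if there are no commensurable twins.*

Thus normalization can be undone exactly for about $61\%$ of vertices when $K=2$, and about $92\%$ when $K=4$. This recovery statement also holds in the degree-corrected model with i.i.d. positive degree parameters and edge probabilities bounded away from one. Given the testing vertex's own parameter, its counts in each graph are still independent binomials.

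Whether nearest neighbors can see this information depends on the sample size. Call $\lambda\in\mathbb R^K$ **non-resonant** if either $K=2$ and $\lambda_1/\lambda_2$ is irrational, or $K\ge3$ and
$$
\inf_{\xi\in\mathbb Z^K\setminus\{0\}}\ \|\xi\|^{K-1+\frac1{K-2}}\,|\xi\cdot\lambda|>0. \tag{3}
$$
Call the model non-resonant if every $\Pi b_{km}$ is. The exponent in (3) exceeds $K-1$. By the Borel–Cantelli lemma, any given block matrices therefore form a non-resonant model for almost every prior $\pi$.

**Theorem 2.**

*(a) If $n/d^{MK/2}\to\infty$, then $L_n\to R_s(T_K)$.*

*(b) If $n/d^{MK/2}\to0$ and the model is non-resonant, then $L_n\to R_s(T_\perp)$. The same limit holds for every model if $n/d^{M(K-1)/2}\to0$.*

The counts of one class occupy about $d^{K/2}$ lattice points per graph. In case (a), the testing vertex has many exact copies in the training set, and their labels reflect the arithmetic. The harder statement is (b): once exact copies disappear, no trace of the lattice remains in the limiting error.

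### 3.4 Asymptotic Perfect Separation

The next theorem also covers the critical window $n\asymp d^{MK/2}$.

**Theorem 3.** *In a non-resonant model, $L_n\to0$ if and only if one of the following holds:*

1. *there are no twins;*
2. *there are no commensurable twins, and $n/d^{MK/2}\to\infty$.*

The second alternative cannot occur for dense graphs. Theorem 3 thus confirms the criterion of [1, Theorem 2] for non-resonant dense models, and shows that it does not extend to sparse ones. By Theorem 1, the failure to separate incommensurable twins in dense graphs is due to the classifier. The embedding contains enough information to separate them.

### 3.5 The Synergistic Effect

Each new graph multiplies the threshold by $d^{K/2}$, so adding a graph can change the phase.

**Theorem 4.** *Fix $s\ge1$ and $\varepsilon>0$.*

*(a) The risks $R_1(T_\sigma)$ and $R_1(T_\perp)$ never increase when a graph is added.*

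*(b) For every $K$ and $M$, there is a model with all $\mathbf H_m=0$ and polynomially growing $d$ such that*
$$
\lim_n L_n(\mathbf A_1,\dots,\mathbf A_M)=0,\qquad \lim_n L_n(\mathbf A_1,\dots,\mathbf A_{M+1})\ge1-\frac1K-\varepsilon .
$$

*(c) There is a two-class model, with block probabilities that do not depend on $n$, such that*
$$
\limsup_n L_n(\mathbf A_1)\le\varepsilon,\qquad \lim_n L_n(\mathbf A_1,\mathbf A_2)\ge\frac12-\varepsilon .
$$

*In (b) and (c), the added graph can be either an Erdős–Rényi graph or an independent copy of $\mathbf A_1$ given the labels.*

By (a), the one-nearest-neighbor rule is synergistic within a phase. Part (c) lies within the model of [1] and contradicts Theorem 3 there. Two graphs can each classify almost perfectly, while their fusion does almost no better than guessing.

## 4 Extension to Rational Models

Call the model **rational** if every $\Pi b_{km}$ is proportional to an integer vector. This includes all designs with rational priors and block matrices. The count vectors then lie on lattice lines that point almost at the origin, which creates an additional phase.

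**Theorem 5.** *In a rational model with $K\ge3$,*
$$
\lim_n L_n=\begin{cases}
R_s(T_\perp), & n\ll d^{M(K-1)/2},\\
R_s(T_{K-1}), & d^{M(K-1)/2}\ll n\ll d^{MK/2},\\
R_s(T_K), & n\gg d^{MK/2},
\end{cases}
$$
*where $a_n\ll b_n$ means $a_n/b_n\to0$.*

In the middle phase, the classifier sees the arithmetic without exact copies, and the zeta exponent drops by one. In particular, non-resonance cannot simply be omitted from Theorem 2(b).

## 5 Examples

### Example 1

Let $K=2$, $M=1$, $\rho=0$ and $\mathbf H_1=0$, with equal priors and
$$
\mathbf B_1=\begin{bmatrix}1&c\\c&c^2\end{bmatrix},\qquad c>1.
$$
The second class has $c$ times the expected degree of the first. Here $f_{21}(cx)=c^{-1}f_{11}(\sqrt c\,x)<f_{11}(x)$, so by (1) the Bayes rule assigns every ambiguous observation to class 1. It errs exactly when $Y=2$ and $G_1/c$ is an integer. Therefore
$$
\lim_n L_n^*=\begin{cases}1/(2a^2), & c=a/b\text{ in lowest terms},\\ 0,& c\text{ irrational}.\end{cases}
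$$

The Gaussian experiment instead compares two centered normal laws with variance ratio $c$. Its Bayes risk is $\frac12-\Phi(z\sqrt c)+\Phi(z)$, where $z=\sqrt{\log c/(c-1)}$.

| $c$ | $2$ | $3/2$ | $\sqrt2$ | $1.01$ |
|---|---|---|---|---|
| Gaussian prediction | $0.417$ | $0.451$ | $0.458$ | $0.499$ |
| Limiting Bayes error | $1/8$ | $1/18$ | $0$ | $1/20402$ |

### Example 2

The phase transition does not require irrational degree ratios. Let $\rho=0$, let every entry of $\mathbf B_m$ equal $1$, and let $\mathbf H_m(k,l)=\Delta(k+l)$ with $\Delta>0$. The expected degrees of the classes then differ by order $\sqrt d$.

Now $T_\perp$ is independent of $Y$. In contrast, $T_\sigma$ reveals every $X_m$, so adjacent classes are at Mahalanobis distance $\Delta\sqrt M$. For large $\Delta$, the classifier passes from almost perfect to uninformative. For almost every prior, the change occurs at $n\asymp d^{MK/2}$. For uniform priors and $K\ge3$, it occurs at $n\asymp d^{M(K-1)/2}$.

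## 6 Discussion

This paper showed that normalizing a count vector amounts to dividing its degree by a zeta-distributed integer. Nearest neighbors exploit what remains only when the training set is large enough to resolve the lattice, and an additional graph can destroy this resolution. The Gaussian approximation therefore predicts the nearest-neighbor error in one phase, while the Bayes error is always arithmetic.

Several cases remain open. We have not computed the limiting error inside the critical windows, or between the two thresholds for resonant models outside Theorem 5. The error formulas also assume directed, conditionally independent graphs without degree correction. Extending them to continuous degree parameters is a natural next step.

# APPENDIX

## A Theorem Proofs

### A.1 Preliminaries

Since $n_l=n\pi_l+O_P(\sqrt n)$, it suffices to prove each limit for every deterministic sequence of class sizes with $n_l=n\pi_l+O(\sqrt n)$. All arguments apply along subsequences. The positive constants $C,\delta$ may change from line to line and do not depend on $n$.

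Put $t=\sqrt d$ and $\Pi_n=\operatorname{diag}(n_l/n)$. As $t\le\sqrt n$, we have $\Pi_n=\Pi+O(1/t)$. When considering one graph, we drop the index $m$. For a vertex with count vector $D$, set
$$
V=\Pi_n^{-1}D/t\ \in\ \Lambda=\Pi_n^{-1}\mathbb Z^K/t .
$$
Then $\tilde{\mathbf Z}=V/\|V\|$, and $\Lambda$ has covolume $\kappa=t^{-K}/\det\Pi_n$.

Let $p_l$ be the mass function of $V$ in class $l$. The entries of $D$ are independent binomials with variances of order $t^2$. This gives three facts.

- **(F1)** $p_l(v)=(1+o(1))\,\kappa f_l(v-tb_l)$, uniformly for $v\in\Lambda$ with $v-tb_l$ in a bounded set.
- **(F2)** $p_l(v)\le C\kappa e^{-\|v-tb_l\|}$ for all $v\in\Lambda$. Consequently, $\Pr(\|V-tb_l\|>y)\le Ce^{-y/2}$.
- **(F3)** $E\exp\{i\chi\cdot(V-tb_l)+2\pi i\,\omega\cdot D\}\to0$ for fixed $\chi\in\mathbb R^K$ and $\omega\in\mathbb R^K\setminus\mathbb Z^K$.

Fact (F1) is the de Moivre–Laplace local limit theorem. For (F2), tilt a binomial coordinate $N$ by $\beta=\pm C/t$:
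$$
\Pr(N=j)=E[e^{\beta(N-EN)}]\;e^{-\beta(j-EN)}\;\Pr\nolimits_\beta(N=j).
$$
The first factor is bounded. The last is $O(1/t)$, because the tilted law is binomial with variance of order $t^2$. Choosing the sign of $\beta$ and multiplying over coordinates gives (F2). Fact (F3) follows from $|Ee^{iyN}|\le\exp\{-\operatorname{Var}(N)(1-\cos y)\}$.

The first lemma is a joint version of the coprimality results in [8, 9].

**Lemma 1.** *Consider a vertex of class $k$. Let $h:\mathbb Z^K\to\mathbb Z^\sigma$ be either the identity, with $\sigma=K$, or a linear surjection with $\sigma=K-1\ge2$ whose real extension annihilates $\Pi b_k$. Then*
$$
(V-tb_k,\ \gcd h(D))\Rightarrow(X,G),
$$
*where $X\sim f_k$ and $G$ is independent of $X$, with the zeta law of exponent $\sigma$. For irrational $c$, also $(V-tb_k,\ c\,h(D)\bmod1)\Rightarrow(X,U)$, with $U$ uniform on the torus and independent of $X$.*

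*Proof.* Since $h$ is surjective, its transpose maps non-integer vectors to non-integer vectors. Thus (F3) proves the last claim. It also shows that, for fixed $q$, the residue $h(D)\bmod q$ is asymptotically uniform and independent of $X$.

We next show that the gcd is tight, with the convention $\gcd 0=\infty$. Restrict to $\|V-tb_k\|\le R$. Then $D=t^2\Pi b_k+O(t)$, and each possible value has probability $O(t^{-K})$. For $q\le Ct$, there are $O(t^Kq^{-\sigma})$ such values with $q\mid h(D)$. Hence a divisor in $(Q,Ct]$ occurs with probability $O(1/Q)$. When $\sigma=K-1$ this suffices, because $h(D)=O(t)$.

When $h$ is the identity, we must also exclude common divisors $q>t$. Condition on the first entry of $D$. It is a positive integer of size $O(t^2)$, so it has $O(t^{1/2})$ divisors by the divisor bound. Each divisor $q>t$ divides only $O(1)$ admissible values of the second entry. The total probability is therefore $O(t^{-1/2})$.

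Finally, on $\{\gcd h(D)\le Q\}$ we have $\gcd h(D)=\gcd(h(D),Q!)$. The latter depends only on the residue modulo $Q!$. Its limiting probability of being $g$ tends to $g^{-\sigma}\prod_{p\text{ prime}}(1-p^{-\sigma})$ as $Q\to\infty$. ∎

For a deterministic sequence of testing embeddings $(u_1,\dots,u_M)$, let $q_{lm}(\epsilon)$ be the probability that a class-$l$ training vertex satisfies $\|\tilde{\mathbf Z}_m-u_m\|\le\epsilon$.

**Lemma 2.** *Let $w_{lm}\ge0$, with $\sum_l\prod_mw_{lm}>0$. Suppose that one of the following holds for all $l,m$:*

*(i) $n\kappa^M\to\infty$ and $q_{lm}(0)/\kappa\to w_{lm}$.*

*(ii) For some positive $\epsilon_n$, $\nu$ and $a_m$, and all $y>0$, we have $n^{1/M}q_{lm}(y\epsilon_n)\to a_mw_{lm}y^\nu$.*

*Then the labels of the $s$ nearest neighbors converge in law to independent draws from $\eta_l\propto\pi_l\prod_mw_{lm}$.*

*Proof.* In case (i), the number of class-$l$ vertices at distance zero is binomial. After division by $n\kappa^M$, it converges in probability to $\pi_l\prod_mw_{lm}$. The neighbors are sampled uniformly from the vertices at distance zero, which proves the claim.

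In case (ii), consider the vector $(\|\tilde{\mathbf Z}_m-u_m\|/\epsilon_n)_m$ in class $l$. The graphs are independent, so $n$ times its law converges vaguely to the product of the measures $a_mw_{lm}\,d(y^\nu)$. The expected number of class-$l$ vertices within Euclidean distance $y\epsilon_n$ therefore tends to
$$
a\,y^{M\nu}\,\pi_l\prod_mw_{lm}, \tag{4}
$$
where $a>0$ does not depend on $l$.

Training rows are independent. Hence the rescaled distances converge to independent Poisson processes, one for each class. Their intensities are proportional and atomless, and their sum has infinite mass. The labels of the ordered points of the superposition are i.i.d. with law $\eta$. ∎

In what follows, we condition on $Y=k$ and write $v=tb_k+x_n$ for the testing vertex's value of $V$, with $u=v/\|v\|$. By Skorokhod representation, we may assume that its weakly convergent statistics converge almost surely, and treat them as deterministic sequences. In particular, $x_n\to x$. Limits of conditional errors then give the stated risks by bounded convergence.

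### A.2 Proof of Theorem 1 and Theorem 2(a)

The first claim of Theorem 1 is the case $G=1$ of Lemma 1.

We may assume $\gcd D=g$ for all large $n$. The nonzero points of $\Lambda$ on the ray through $v$ are $jv/g$ for $j\in\mathbb N$. Thus
$$
q_l(0)=\sum_{j\ge1}p_l(jv/g),\qquad \frac{jv}{g}-tb_l=t\Big(\frac jg b_k-b_l\Big)+\frac jg x_n .
$$
If $b_l=cb_k$ and $j=cg$, the term is $(1+o(1))\kappa f_l(cx)$ by (F1). For every other $j$, we have $\|jb_k/g-b_l\|\ge\delta j$. By (F2), those terms sum to at most $C\kappa\sum_{j\ge1}e^{-j(\delta t-C)}=o(\kappa)$.

Therefore $q_{lm}(0)/\kappa$ converges to the weight (1) with $\sigma=K$. The posterior given $\tilde{\mathbf Z}(0)$ is proportional to $\pi_l\prod_mq_{lm}(0)$, which proves Theorem 1. Since $\kappa^M\asymp d^{-MK/2}$, Lemma 2(i) proves Theorem 2(a). ∎

### A.3 Proof of Theorem 2(b)

We use two results from the geometry of numbers. First, the covering radius of a lattice in $\mathbb R^K$, multiplied by the length of a shortest nonzero dual vector, is at most $K/2$ [13]. Second, a symmetric convex body $\mathcal C$ with successive minima $\mu_1\le\dots\le\mu_K$ satisfies
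$$
|q\mathcal C\cap\mathbb Z^K|\le2^{K-1}\prod_i\Big(1+\frac{2q}{\mu_i}\Big),\qquad \operatorname{vol}(\mathcal C)\prod_i\mu_i\ge\frac{2^K}{K!}. \tag{5}
$$
These are Henk's bound [14] and Minkowski's second theorem.

**Lemma 3.** *Let $r\to0$ and $r^{K-1}t^K\to\infty$. Suppose that $\lambda=\Pi b_k$ is non-resonant or that $rt\to\infty$. Let $S$ be the linear map that fixes $u$ and multiplies $u^\perp$ by $1/r$. Then the covering radius of $S\Lambda$ tends to zero in probability.*

*Proof.* It suffices to show, for fixed $A$ and $R$, that the following event has vanishing probability: $\|x_n\|\le R$ and the dual lattice has a nonzero vector of length at most $A$.

The dual vectors are $S^{-1}t\Pi_n\xi$ for $\xi\in\mathbb Z^K$, and
$$
\|S^{-1}t\Pi_n\xi\|\ge\max\{rt\|\Pi_n\xi\|,\ |\xi\cdot D|/\|v\|\}.
$$
On $\|x_n\|\le R$, we have $\|v\|=O(t)$ and $D=t^2\lambda+O(t)$. The event therefore gives a primitive $\xi$ with
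$$
|\xi\cdot D|\le Ct,\qquad \|\xi\|\le Q:=\frac C{rt},\qquad |\xi\cdot\lambda|\le\frac{C\|\xi\|}t. \tag{6}
$$
If $rt\to\infty$, this is eventually impossible. So assume non-resonance, and note that $Q^{K-1}/t\to0$.

Let $\Xi$ be the deterministic set of primitive vectors satisfying the last two conditions in (6). Fix $\xi\in\Xi$, and condition on all entries of $D$ except one at which $|\xi_j|$ is largest. The first condition leaves $O(1+t/\|\xi\|)$ values for that entry, each of probability $O(1/t)$. Since $\|\xi\|\le Q=o(t)$, its probability is $O(1/\|\xi\|)$. It remains to prove
$$
\sum_{\xi\in\Xi}\|\xi\|^{-1}\to0. \tag{7}
$$

Let $\mathcal C=\{\xi:\|\xi\|\le1,\ |\xi\cdot\lambda|\le C/t\}$, whose volume is $O(1/t)$. Each $\xi\in\Xi$ lies in $\|\xi\|\mathcal C$, so $\|\xi\|\ge\mu_1$. Let $N(q)$ count the elements of $\Xi$ of length at most $q$. The sum in (7) is at most $2\sum_qN(q)/q$, where $q$ runs over the values $2^j\mu_1\le2Q$ with $j\ge0$.

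Suppose $K=2$. Irrationality gives $\mu_1\to\infty$. The directions of $\Xi$ lie in two arcs of length $O(1/t)$. Non-parallel integer vectors of length at most $q$ make an angle of at least $q^{-2}$. Hence $N(q)=O(1+q^2/t)$, and the sum is $O(1/\mu_1+Q/t)\to0$.

Suppose $K\ge3$. Expanding the product in (5) gives, for $q\ge\mu_1$,
$$
N(q)\le C\{q^K/t+(q/\mu_1)^{K-1}\}.
$$
Apply (3) to a nonzero integer vector in $\mu_1\mathcal C$. Since $K+\frac1{K-2}=\frac{(K-1)^2}{K-2}$, we obtain $\mu_1^{(K-1)^2/(K-2)}\ge\delta t$. The sum is therefore at most
$$
C\Big\{\frac{Q^{K-1}}t+\frac{Q^{K-2}}{\mu_1^{K-1}}\Big\}\le C\Big\{\frac{Q^{K-1}}t+\Big(\frac{Q^{K-1}}t\Big)^{\frac{K-2}{K-1}}\Big\}\to0.\qquad∎
$$

**Lemma 4.** *Let $r\to0$ and $r^{K-1}t^K\to\infty$. Suppose that $x_n\to x$ and the covering radius of $S\Lambda$ tends to zero. Then, for every $y>0$,*
$$
r^{-(K-1)}q_l(yr/t)\to a\,w_l\,y^{K-1},
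$$
*where $w_l$ is the weight (2), and $a>0$ does not depend on $l$ or $y$.*

*Proof.* The event defining $q_l(yr/t)$ is a cone around $u$ with half-angle $\varphi\sim yr/t$. If $b_l$ is not parallel to $b_k$, the cone is at distance at least $\delta t$ from $tb_l$. Its probability is then $O(e^{-\delta t/2})$, while $r^{-(K-1)}=o(t^K)$.

Now let $b_l=cb_k$. Write a lattice point as $v'=cv+\tau u+rz$, with $z\perp u$. The points $\tau u+z=S(v'-cv)$ form a translate of $S\Lambda$, with covolume $\kappa r^{-(K-1)}$. Also,
$$
v'-tb_l=cx_n+\tau u+rz,
$$
and the cone condition is $r\|z\|\le(c\|v\|+\tau)\tan\varphi$.

Let $F_n$ equal $p_l(v')/\kappa$ on the Voronoi cell of $\tau u+z$ when $v'$ is in the cone, and zero on all other cells. Then $\int F_n=r^{-(K-1)}q_l(yr/t)$. The cell diameters tend to zero and $u\to\tilde b_k$. By (F1), for almost every $\tau\in\mathbb R$ and $z\perp\tilde b_k$,
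$$
F_n(\tau\tilde b_k+z)\to f_l(cx+\tau\tilde b_k)\,1\{\|z\|\le yc\|b_k\|\}.
$$

On the cone, $\|z\|\le C(1+|\tau|)$, and (F2) gives $p_l(v')/\kappa\le Ce^{-|\tau|}$. Thus $F_n$ is dominated by the integrable function $Ce^{-\delta\|\cdot\|}$. Dominated convergence proves the claim, with $a$ the volume of a $(K-1)$-dimensional ball of radius $\|b_k\|$. ∎

To prove Theorem 2(b), take $r^{M(K-1)}=1/n$. Then
$$
(r^{K-1}t^K)^M=d^{MK/2}/n,\qquad (rt)^{M(K-1)}=d^{M(K-1)/2}/n .
$$
Under either hypothesis, Lemmas 3 and 4 apply in every graph. Lemma 2(ii), with $\epsilon_n=r/t$ and $\nu=K-1$, completes the proof. ∎

### A.4 Proof of Theorem 3

*Sufficiency.* The second alternative follows from Theorem 2(a). Suppose there are no twins. Passing to subsequences, either Theorem 2(a) applies or $n=O(t^{MK})$. In the latter case, (F2) and a union bound show that, with probability tending to one, every vertex has $\|V-tb_{Y_i}\|\le\sqrt t$ in every graph. All embeddings are then within $o(1)$ of their class centers, and these centers are distinct.

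*Necessity.* Suppose $L_n\to0$. Theorem 1 excludes commensurable twins. It remains to exclude the case where $k,l$ are twins and $n=O(t^{MK})$ along a subsequence.

Choose deterministic class sizes as in A.1 for which the conditional error, still denoted by $L_n$, tends to zero. Set
$$
A_n=\min\{\sqrt{\log(1/L_n)},\sqrt n\}\to\infty,\qquad r^{M(K-1)}=A_n/n .
$$
Then $r\to0$ and $r^{K-1}t^K\to\infty$, so Lemmas 3 and 4 apply. Consider the ball of radius $r/t$ around the testing embedding. By the product calculation leading to (4), the following hold together with probability bounded away from zero:

- the testing vertex has class $k$;
- the ball has probability at most $CA_n/n$ under every class;
- the ball has probability at least $1/n$ under class $l$.

Given these events, the ball contains exactly $s$ training vertices, all of class $l$, with probability at least
$$
\binom{n_l}{s}n^{-s}(1-CA_n/n)^n\ge\delta e^{-2CA_n}.
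$$
The classifier then errs. Hence $L_n\ge\delta e^{-2CA_n}$ for large $n$, which contradicts $L_n\le e^{-A_n^2}$. ∎

### A.5 Proof of Theorem 4

(a) We have $R_1(T)=1-E\|\eta(T)\|^2$. The posterior given fewer graphs is a conditional expectation of the posterior given more graphs. Jensen's inequality gives the claim.

(b) Let the first $M$ graphs have block matrix $\mathbf B(k,l)=\theta_k\theta_l$. Let the last graph have either this matrix or the all-ones matrix. All classes are twins.

For $M+1$ graphs, the class-conditional laws of $T_\perp$ are nondegenerate centered Gaussians on a common subspace. They depend continuously on $(\theta,\pi,\rho)$, and they coincide when $\theta=(1,\dots,1)$. For $\theta$ close to this vector and $\pi$ close to uniform, compactness gives
$$
R_s(T_\perp)\ge R^*(T_\perp)\ge1-1/K-\varepsilon\qquad\text{for all }\rho\in[0,1/2]. \tag{8}
$$
Choose such $\theta,\pi$ with $\Pi\theta$ and $\pi$ non-resonant, and with $\theta_k/\theta_l$ irrational for $k\ne l$. Almost every choice has these properties. Take $d=n^\alpha$, where
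$$
\frac2{(M+1)K}<\alpha<\frac2{MK}.
$$
Theorem 2(a) gives limit zero for $M$ graphs. Theorem 2(b) and (8) give the bound for $M+1$ graphs.

(c) Use the same construction with $K=2$, $M=1$ and constant $\rho_n=\rho\in(0,1/2]$. For two graphs, $n/d^2\to0$, so Theorem 2(b) and (8) apply.

For one graph, we claim that $\limsup_nL_n\le\varepsilon$ for every sufficiently small fixed $\rho$. Otherwise, there are densities $\rho^{(j)}\to0$ and increasing sample sizes $n^{(j)}$, with $n^{(j)}\rho^{(j)}\to\infty$, at which the error exceeds $\varepsilon$. Along this sequence, $d\to\infty$ and $n/d=1/\rho^{(j)}\to\infty$. Theorem 2(a) then forces the error to zero, a contradiction. ∎

### A.6 Proof of Theorem 5

The outer phases follow from Theorem 2. In the middle phase, put $r=t^{K-1}n^{-1/M}$. Then
$$
r\to0,\qquad rt\to\infty,\qquad \kappa rt=n^{-1/M}/\det\Pi_n .
$$
We verify Lemma 2(ii) with $\epsilon_n=r/t^2$, $\nu=1$, and the weights (1) for $\sigma=K-1$.

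*Lattice lines.* Let $e$ be the primitive integer vector along $\Pi b_k$. Choose a linear surjection $h:\mathbb Z^K\to\mathbb Z^{K-1}$ with kernel $\mathbb Ze$. The points of $\Lambda$ lie on the lines
$$
\ell_j=\{v':h(t\Pi_nv')=j\},\qquad j\in\mathbb Z^{K-1}.
$$
These lines are parallel to $e_n=\Pi_n^{-1}e$, and their lattice points have spacing $\|e_n\|/t$. The testing point lies on $\ell_J$, where $J=h(D)$ and
$$
J/t=h\big(t(\Pi_n-\Pi)b_k\big)+h(\Pi_nx_n).
$$

Pass to a subsequence on which the first term converges. By Lemma 1 and tightness, after a further subsequence we may assume that $\gcd J=g$, that $J/t\to\beta$, and that $cJ\bmod1\to U_c$ for each irrational ratio $c$ with $b_l=cb_k$ for some $l$.

The vector $\beta$ is a nondegenerate Gaussian in dimension $K-1\ge2$, and each $U_c$ is uniform and independent of it. Hence, almost surely,
$$
\beta\neq0,\qquad \mathbb R\beta\cap\mathbb Q^{K-1}=\{0\},\qquad (U_c+\mathbb R\beta)\cap\mathbb Z^{K-1}=\varnothing. \tag{9}
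$$
The distance from $v$ to $\mathbb Re_n$ is a norm of $J/t$, and this norm depends continuously on $\Pi_n$. Thus the angle $\psi_n$ between $v$ and $e_n$ satisfies $t\sin\psi_n\to\gamma$ for some $\gamma>0$.

*Tails.* Consider the cone defining $q_l(y\epsilon_n)$, whose half-angle is $\varphi\sim yr/t^2$. Since $n^{1/M}=o(t^K)$, fact (F2) lets us discard classes whose rows are not parallel to $b_k$, and points with $\|v'-tb_l\|>t$. Let $b_l=cb_k$. Each remaining point of the cone, and the index $j$ of its line, satisfy
$$
v'=(c+\tau/t)v+O(r/t),\qquad j=cJ+\tau J/t+O(r) \tag{10}
$$
for some $\tau\in\mathbb R$. In particular, $\|v'-tb_l\|\ge\delta|\tau|-C$.

By (10), the points with $\tau$ in a unit interval lie on $O(1)$ lines. A line meets a cylinder of radius $O(r/t)$ around $\mathbb Rv$ in a segment of length $O(r)$, because $\psi_n\asymp1/t$. Each line therefore contributes $O(rt)$ points. By (F2), the points with $|\tau|>R$ have total probability $O(n^{-1/M}e^{-\delta R})$.

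*Main term.* For $|\tau|\le R$, equation (10) places $j-cJ$ within $o(1)$ of the segment $[-R,R]\beta$. If $c$ is irrational, (9) makes this impossible for large $n$. If $c$ is rational, $j-cJ$ lies in a fixed rational lattice, which by (9) meets the segment only at zero. So $j=cJ$ for large $n$, and this is an integer vector exactly when $cg\in\mathbb N$.

In that case, $\ell_{cJ}$ passes through the point $cv$ on the axis of the cone. As $\varphi=o(\psi_n)$, it meets the cone in a segment of length
$$
(1+o(1))\frac{2c\|v\|\varphi}{\sin\psi_n}=(1+o(1))\frac{2c\|b_k\|\,yr}{\gamma}.
$$
Since $rt\to\infty$, the segment contains $(1+o(1))\,2c\|b_k\|yrt/(\gamma\|e_n\|)$ lattice points. Since $r\to0$, each has probability $(1+o(1))\kappa f_l(cx)$ by (F1).

Letting $n\to\infty$ and then $R\to\infty$, we obtain
$$
n^{1/M}q_l(y\epsilon_n)\to a\,y\;c\,1\{cg\in\mathbb N\}f_l(cx),
$$
where $a>0$ does not depend on $l$ or $y$. These are the weights (1) with $\sigma=K-1$, and $g$ has the corresponding zeta law by Lemma 1. Lemma 2(ii) shows that every subsequence has a further subsequence on which $L_n\to R_s(T_{K-1})$. ∎
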